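# A Statistical–Computational Gap for Every Non-Log-Concave Prior

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian linear regression is tractable when the prior is log-concave, and more generally when the prior becomes log-concave after Gaussian smoothing at the noise level of the design. Known lower bounds beyond this range use responses that the model is very unlikely to produce, or priors and noise levels that change with the dimension. They leave open whether a standard prior, such as the horseshoe or the spike-and-slab, causes any difficulty when the model is correct. We settle this question for sequential designs, the setting of online regression and Thompson sampling. Fix any scalar prior and any signal strength at which the smoothed prior is not log-concave. Assuming only that one-way functions exist, we construct an efficient public design under which, on data drawn from the model, the Bayes predictor has bounded mean squared error while every efficient predictor has error polynomial in the dimension. Posterior sampling and Thompson sampling are intractable for the same design. The log-concavity threshold is therefore exact for every i.i.d. prior. Under a stronger average-case assumption, two batches of observations already make sampling hard.

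## 1 Introduction

*Bayesian learning* draws its guarantees from the assumption that the model is correct. If the parameter comes from the prior and the responses come from the likelihood, the posterior mean is the best predictor in mean square, and acting on a posterior sample gives small regret (Russo and Van Roy, 2014). These guarantees allow each covariate to depend on earlier responses, which makes the approach attractive for sequential problems.

They are useful only if the posterior can be computed. In linear regression this is possible for log-concave priors. It remains possible for other priors as long as the design is weak enough that the prior, blurred by the corresponding Gaussian noise, is log-concave (Bauerschmidt and Bodineau, 2019; Bruna and Han, 2024; Montanari and Wu, 2024). Many priors in common use fail this test. The horseshoe and Student priors fail it at every signal strength.

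Worst-case hardness does not show that this failure matters. A reduction may choose responses of exponentially small probability, whereas a Bayesian needs an algorithm only for typical ones. Several samplers for non-log-concave priors exploit exactly this freedom. This raises the following question.

> For which priors, and up to what signal strength, can Bayes-optimal inference be carried out efficiently on data generated by the model?

**Contribution.** We answer the question for sequential designs and all i.i.d. priors.

> Let $\mu$ be the prior of each coordinate, and let the design satisfy $\|X\|_{\rm op}^2\le b$ at unit noise variance.
>
> - If $\mu*\mathcal N(0,1/b)$ **is log-concave**, efficient learners match the Bayes risk.
> - If it **is not log-concave** and one-way functions exist, every efficient learner misses the Bayes risk by a factor $d^{\Omega(1)}$ on some efficient design.

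The first statement is essentially known, and the second is our main result. It comes with:

- no regularity or moment condition on $\mu$, and a design that keeps no secret from the learner;
- lower bounds for posterior sampling and for Thompson sampling at the same threshold;
- a version for sampling with only two batches, under a stronger assumption.

Section 2 reviews earlier work, and Section 3 defines the model and the threshold. Section 4 states the results and outlines the construction. Complete proofs are in the appendices.

## 2 Background and Related Work

**Samplers beyond log-concavity.** Bauerschmidt and Bodineau (2019) wrote high-temperature spin systems as log-concave mixtures of product measures. Montanari and Wu (2024) and Bruna and Han (2024) turned this decomposition into samplers for linear models that work for all responses. Other guarantees use responses drawn from the model together with a random or restricted-isometry design (Montanari and Wu, 2023; Kumar et al., 2025). In bandits, Mazumdar et al. (2020) analyze approximate Thompson sampling under log-concavity, while Chakraborty et al. (2023) analyze a spike-and-slab posterior and implement it variationally.

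**Lower bounds.** Galanis et al. (2024), confirming a conjecture of Kunisky (2024), showed that Ising models of spectral width above one are NP-hard to sample. This identifies the worst-case threshold for the uniform prior on $\{\pm1\}$. The closest result on data from the model is due to Gupta et al. (2024), who derive hardness of posterior sampling from one-way functions. Their prior is a high-dimensional distribution that encodes the one-way function. Gupte et al. (2024) base sparse regression on lattice problems, with parameters that scale with the dimension. We know of no earlier lower bound from a standard assumption with a fixed product prior, bounded $\|X\|_{\rm op}$, and responses drawn from the model.

*Table 1: Lower bounds for posterior inference in linear models.*

| Result | Prior | Responses | Design | Assumption |
|---|---|---|---|---|
| Galanis et al. | uniform on $\{\pm1\}^d$ | worst case | fixed | $\mathsf{NP}\ne\mathsf{RP}$ |
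| Gupta et al. | encodes the hard problem | from the model | fixed | one-way functions |
| Theorem 4.2 | any i.i.d., above its threshold | from the model | sequential | one-way functions |
| Theorem 4.5 | any i.i.d., above its threshold | from the model | two batches | Assumption 4.4 |

**Techniques.** Under exact interpolation, the posterior is the prior restricted to an affine subspace, and Laplace's method expresses its mass through the depth and curvature of a minimum. Hodgkinson et al. (2023) and Hu and Hodgkinson (2026) use this description for model selection. We apply it on lines with two minima. Bimodal gadgets are standard in worst-case reductions, including that of Galanis et al., but here they must be obtained from random responses at polynomial cost. Our merging procedure resembles state distillation and cat-state amplification in quantum computing (Bravyi and Kitaev, 2005; Laghaout et al., 2013). We also use the debiasing method of von Neumann (1951), the multiplication triples of Beaver (1991), and the commitments of Naor (1991).

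## 3 Notation and Preliminaries

Throughout, $\mu$ is a fixed probability measure on $\mathbb R$. Constants $c,C>0$ depend only on $\mu$, the strength $b$, and the cryptographic primitive, and may change between lines.

### 3.1 Sequential Linear Regression

Draw $\theta\sim\mu^{\otimes d}$. In round $t=1,\dots,T$, a *design* chooses $x_t\in\mathbb R^d$ from its random coins and the earlier responses, and observes
$$y_t=\langle x_t,\theta\rangle+\varepsilon_t,\qquad \varepsilon_t\overset{\rm iid}{\sim}\mathcal N(0,1).$$
The *data* $\mathcal D$ consist of all coins, covariates and responses. Let $X$ have rows $x_t$. The design has *strength* $b$ if $\|X\|_{\rm op}^2\le b$ always. It uses $k$ *batches* if the rounds split into $k$ groups and each covariate depends only on the coins and on responses from earlier groups. For every design, the posterior is
$$\pi(\mathrm d\theta\mid\mathcal D)\propto e^{-\|y-X\theta\|^2/2}\,\mu^{\otimes d}(\mathrm d\theta).$$

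### 3.2 The Smoothed Prior

Let $\rho_b=e^{-V}$ be the density of $\mu*\mathcal N(0,1/b)$. The function $V$ is smooth and bounded below. Define the scalar posterior $\mu_x(\mathrm d\theta)\propto e^{-b(x-\theta)^2/2}\mu(\mathrm d\theta)$, with mean $\psi(x)$. Differentiation gives
$$\psi'(x)=b\operatorname{Var}(\mu_x),\qquad V''(x)=b-b^2\operatorname{Var}(\mu_x).\tag{1}$$

**Definition 3.1.** The *threshold* of $\mu$ is $b_*(\mu)=\sup\{b>0:\rho_b\text{ is log-concave}\}$, with $\sup\emptyset=0$.

Log-concavity is preserved by convolution and by weak limits. Hence $\rho_b$ is log-concave exactly when $b\le b_*$, and $b_*=\infty$ exactly when $\mu$ is log-concave. In particular, $b_*$ is finite for every nontrivial spike-and-slab prior. By (1), $b_*=1$ for the uniform prior on $\{\pm1\}$.

Log-concave densities have exponential tails, so $b_*=0$ whenever $\mu$ has no exponential moment. This covers the horseshoe, Student priors, and densities proportional to $e^{-|\theta|^p}$ with $p<1$.

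### 3.3 Efficiency and One-Way Functions

Instances are indexed by $n\to\infty$, with $d$ and $T$ polynomial in $n$. In the lower bounds, an *efficient learner* is any family of randomized circuits of polynomial size. It reads real numbers after clipping and rounding them to a polynomial number of binary digits of its choice.

An *efficient design* runs in polynomial time, given a polynomial-size table of approximate values of $V$ on a fixed interval. The table is unnecessary when $V$ is efficiently computable.

**Assumption 3.2.** There is a one-way function secure against polynomial-size circuits.

By Håstad et al. (1999), this yields a polynomial-time map $\Gamma:\{0,1\}^n\to\{0,1\}^{3n}$ whose output on a uniform seed cannot be distinguished from a uniform string by polynomial-size circuits, except with advantage $n^{-\omega(1)}$.

## 4 Inference with Sequential Designs

### 4.1 Inference up to the Threshold

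We begin with the tractable side. By (1), the condition $b\le b_*$ says that $\sup_x\operatorname{Var}(\mu_x)\le1/b$. With strict inequality, this is the criterion of Bruna and Han (2024) and Montanari and Wu (2024) for designs with a kernel. We record a version that includes equality.

**Proposition 4.1.** Let $b\le b_*(\mu)$. Count arithmetic operations, evaluations of $V$, and draws from $\mu_x$ as single steps. For every design of strength $b$, the posterior can be sampled to total variation error $\epsilon$ in $\operatorname{poly}(d,T,\|y\|,1/\epsilon)$ steps. Moreover, for any data-dependent $v$ with $\|v\|\le1$, one can compute in $\operatorname{poly}(d,T,1/\epsilon)$ steps a predictor $\hat Y$ of $Y=\langle v,\theta\rangle$ with
$$\mathbb E(\hat Y-Y)^2\le\mathbb E\operatorname{Var}(Y\mid\mathcal D)+\epsilon .$$

### 4.2 Inference above the Threshold

Our main result shows that any failure of log-concavity, however slight, reverses this conclusion.

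**Theorem 4.2.** Suppose Assumption 3.2 holds and $b>b_*(\mu)$. There is an efficient design of strength $b$, with $d,T\le n^C$, that ends by announcing vectors $v_1,\dots,v_n$ of norm at most one, with the following properties. Write $Y_i=\langle v_i,\theta\rangle$ and $\sigma=(\mathbf 1\{Y_i>0\})_{i\le n}$.

1. **The Bayes risk is bounded.** For every $i$, $\mathbb E\operatorname{Var}(Y_i\mid\mathcal D)\le C$.
2. **The data determine the signs.** There is a function $\hat\sigma$ such that, with probability $1-o(1)$, $\sigma=\hat\sigma(\mathcal D)$ and $\min_i|Y_i|\ge n$.
3. **The signs look independent of the data.** Let $\sigma'$ be uniform on $\{0,1\}^n$ and independent of $\mathcal D$. Every efficient learner distinguishes $(\mathcal D,\sigma)$ from $(\mathcal D,\sigma')$ with advantage $o(1)$.

All probabilities are taken under the model, without conditioning on a rare event. The learner knows the prior and every coin of the design.

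**Corollary 4.3.** For this design, the following hold.

- *Prediction.* The posterior mean of $Y_1$ has mean squared error at most $C$. Every efficient predictor has mean squared error at least $(\frac12-o(1))n^2\ge d^{c}$.
- *Sampling.* For every efficient sampler with output $\theta'$, the law of $(\mathbf 1\{\langle v_i,\theta'\rangle>0\})_{i\le n}$ given $\mathcal D$ has expected total variation distance $1-o(1)$ from the posterior law of $\sigma$.
- *Thompson sampling.* Consider the linear bandit that offers only $x_t$ in round $t\le T$, and then offers $\{v_1,-v_1\}$. Exact Thompson sampling has Bayes regret $o(1)$. Every efficient policy has Bayes regret at least $(1-o(1))n$.

The construction has three parts.

First, a design of strength $b$ can make *exact* linear measurements of a vector with i.i.d. coordinates of density $\rho_b$. If $V''(z)<0$, suitable measurements confine a block of constant size to a line on which the posterior has two wells. This happens with constant probability, and the design can see when it has happened.

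Second, we merge such blocks in pairs. Each merge halves the variance within a well. Merging arbitrary blocks would accumulate evidence in favor of one well, so we pair blocks with matching imbalance and join them in opposite orientations. The imbalances cancel, and each merge succeeds with a probability that does not decay with the block size. After $O(\log n)$ levels we have polynomially many hidden bits, each stored to polynomial precision.

Third, linear measurements of these bits can evaluate any Boolean circuit while revealing essentially only its output. We evaluate a commitment, which determines its input but hides it from efficient learners.

Assumption 3.2 cannot be removed. If $\mu$ is efficiently samplable, parts 2 and 3 make the map from the randomness of the experiment to the rounded data distributionally one-way. Such a map implies a one-way function (Impagliazzo and Luby, 1989).

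### 4.3 Inference with Two Batches

The polynomial gap requires adaptivity: if $v$ is fixed in advance, the prior mean predicts $\langle v,\theta\rangle$ with error at most $\operatorname{Var}(\mu)$. For sampling, one pilot batch is enough under the following assumption.

**Assumption 4.4.** For arbitrarily small constants $\alpha>0$, the following holds. Given an $m\times N$ standard Gaussian matrix $A$ with $m=\lfloor\alpha N\rfloor$, polynomial-size circuits have probability $o(1)$ of finding a nonzero $x\in\{-1,0,1\}^N$ with $\|Ax\|\le\alpha\sqrt m\,\|x\|$.

This is the contracting hypergrid vector problem of Bogdanov et al. (2025). They give evidence that hardness begins at contraction of order $\sqrt\alpha$, up to logarithms. We assume it only at the much smaller value $\alpha$.

**Theorem 4.5.** Suppose Assumption 4.4 holds and $b>b_*(\mu)$. There is an efficient two-batch design of strength $b$, with $d,T=O(N)$, that announces vectors $v_1,\dots,v_N$ with the following property. For every efficient sampler and all large $N$, the law of its output has expected total variation distance greater than $1/2$ from the posterior law of $(\operatorname{sgn}\langle v_i,\theta\rangle)_{i\le N}$.

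## 5 Conclusion

For sequential linear regression with an i.i.d. prior, assuming that the model is correct does not enlarge the range in which inference is efficient for all designs. That range is $b\le b_*(\mu)$, and beyond it the Bayes risk cannot be approximated within a small power of the dimension. A general polynomial-time implementation of Thompson sampling therefore needs a log-concave prior or a restriction on the contexts. For the horseshoe, no bound on the operator norm is a sufficient restriction.

**Limitations.** The responses follow the model, but the design is constructed for the proof. We do not determine the threshold for fixed designs on typical data, which may exceed $b_*$. The bandit result compares learners on one environment and does not rule out efficient algorithms with optimal worst-case regret. The exponent in $d^{c}$ depends on $\mu$ and $b$ and may be small.

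## Appendix A. Laplace Approximation with Two Wells

In the lower bounds we may decrease $b$ to a rational number that still exceeds $b_*$. Fix a rational $z$ with $V''(z)<0$.

**Lemma A.1.** There is a rational $a>0$ such that
$$G(t)=V(z+t)+V(z-t)+\tfrac12ba^2t^2$$
has exactly two global minimizers $\pm t_*$, where $t_*>0$ and $G''(t_*)>0$.

*Proof.* Write $\lambda=ba^2/2$ and $f(u)=V(z+\sqrt u)+V(z-\sqrt u)$, so that $G(t)=f(t^2)+\lambda t^2$. For $0<\lambda<|V''(z)|$, the function $G$ is coercive and $G''(0)<0$. Its global minimizers therefore exist and are nonzero.

Every minimizer of $f(u)+\lambda u$ is a supergradient of the concave function $\lambda\mapsto\min_{u\ge0}(f(u)+\lambda u)$. So the minimizer is unique for all but countably many $\lambda$. By Sard's theorem, $-\lambda$ is a regular value of $f'$ on $(0,\infty)$ for almost every $\lambda$. For such $\lambda$, $G''(t_*)=4t_*^2f''(t_*^2)$ is nonzero, hence positive.

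Since $G$ is coercive locally uniformly in $\lambda$, having exactly two global minimizers, both nondegenerate, persists under small changes of $\lambda$. Thus $a$ can be taken rational. ∎

Put
$$W(x)=V(x_1)+V(x_2)+\tfrac12bx_3^2,\qquad \mathbf z=(z,z,0),\qquad \mathbf h=(1,-1,a),$$
so that $G(t)=W(\mathbf z\pm t\mathbf h)$. A *$(K,\eta)$-potential* is a function
$$U(t)=\sum_{j=1}^K W(\mathbf z+e_j+s_jt\mathbf h),\qquad s_j\in\{\pm1\},\quad\|e_j\|\le\eta.\tag{2}$$
Fix $r\in(0,t_*/2)$ such that $G''>0$ on $I_\pm=[\pm t_*-r,\pm t_*+r]$.

**Lemma A.2.** There are constants $\eta_1\in(0,t_*/4)$, $\kappa$ and $K_1$ such that every $(K,\eta_1)$-potential with $K\ge K_1$ has the following properties.

1. On $I_\pm$, $cK\le U''\le\kappa K$. The minimizer $p_\pm$ of $U$ on $I_\pm$ satisfies $|p_\pm\mp t_*|\le r/2$.
2. Let $\Delta=U(p_+)-U(p_-)$. If $|\Delta|\le1$, the density $\nu\propto e^{-U}$ satisfies
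$$\nu(t)\ge c\sqrt K\ \text{ if }|t-p_\pm|\le K^{-1/2},\qquad \nu(t)\le C\sqrt K\,e^{-cK(t-p_{\operatorname{sgn}t})^2}\ \text{ for all }t.\tag{3}$$

*Proof.* As $\eta\to0$, $U/K\to G$ in $C^2$ on compact sets, uniformly over $K$, $e_j$ and $s_j$. This gives part 1.

For $\eta\le1$ and large $|t|$, we also have $U(t)/K\ge2\inf V+b(a|t|-1)^2/2$. Together with Lemma A.1 and convergence on compact sets, this shows for small $\eta_1$ that
$$U(t)\ge\max\{U(p_+),U(p_-)\}+cK(1+t^2),\qquad t\notin I_+\cup I_-.$$
On $I_\pm$, the difference $U(t)-U(p_\pm)$ is comparable to $K(t-p_\pm)^2$. If $|\Delta|\le1$, the integral of $e^{-U}$ is therefore comparable to $K^{-1/2}e^{-U(p_+)}$. Both bounds in (3) follow. ∎

We call $p_\pm$ the *wells* of $U$.

## Appendix B. Noisy Regression as Exact Interpolation

Let $g\sim\mathcal N(0,I_{d+d'})$ be independent of $\theta$, and put
$$\varphi=(\theta,0)+g/\sqrt b\in\mathbb R^{d+d'}.$$
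The coordinates of $\varphi$ are independent. The first $d$ have density $\rho_b$, and the others are Gaussian. A *query* $q\in\mathbb R^{d+d'}$ has the exact *answer* $\langle q,\varphi\rangle$.

**Lemma B.1.** Every adaptive sequence of linearly independent queries can be realized by a design of strength $b$, in such a way that the responses and the answers determine each other.

*Proof.* Let $u_1,u_2,\dots$ be the Gram–Schmidt orthonormalization of the queries. Let $x_t$ consist of the first $d$ coordinates of $\sqrt b\,u_t$, and set
$$y_t=\sqrt b\,\langle u_t,\varphi\rangle=\langle x_t,\theta\rangle+\langle u_t,g\rangle .$$
Given $\theta$, the coins and the earlier responses, $u_t$ is a fixed unit vector orthogonal to $u_1,\dots,u_{t-1}$. So $\langle u_t,g\rangle$ is conditionally $\mathcal N(0,1)$, and $(\theta,\mathcal D)$ has the law specified in Section 3.1.

The matrix $X/\sqrt b$ is a submatrix of one with orthonormal rows, so $\|X\|_{\rm op}^2\le b$. Responses and answers are related by an invertible triangular system. ∎

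Our queries are rational with polynomial bit length, so this system can be solved in either direction with a loss of polynomially many digits.

We use two further facts. Given the answers, the law of $\varphi$ is its prior density restricted to the affine subspace they define; this follows by conditioning on one answer at a time. Given $\varphi$ and the data, the coordinates $\theta_j$ are independent with laws $\mu_{\varphi_j}$.

## Appendix C. Proofs of the Results in the Main Text

### C.1 Proof of Proposition 4.1

We use the following consequence of Lovász and Vempala (2007). Suppose that $\Phi$ is convex on $\mathbb R^d$, with $\nabla^2\Phi\preceq LI$, $\Phi(0)\le B$ and $\Phi(x)\ge c\|x\|-B$. Then the density proportional to $e^{-\Phi}$ can be sampled to total variation error $\epsilon$ with $\operatorname{poly}(d,L,B,1/c,1/\epsilon)$ operations and evaluations of $\Phi$.

Let $\pi_\delta$ be the posterior for noise variance $1+\delta$, and put $\Sigma=(1+\delta)I-XX^\top/b\succeq\delta I$. By Gaussian convolution, $\pi_\delta$ is the law obtained by drawing $x\in\mathbb R^d$ with potential
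$$\Phi(x)=\sum_jV(x_j)+\tfrac12\|\Sigma^{-1/2}(y-Xx)\|^2$$
and then drawing $\theta_j\sim\mu_{x_j}$ independently. Here $0\le V''\le b$ and $V(x)\ge c|x|-C$, so the sampling result applies.

The posterior has density proportional to $w=\exp(-\frac{\delta}{2(1+\delta)}\|y-X\theta\|^2)\le1$ with respect to $\pi_\delta$. Their total variation distance is at most
$$1-\mathbb E_{\pi_\delta}w\le\tfrac\delta2\,\mathbb E_{\pi_\delta}\|y-X\theta\|^2\le\tfrac\delta2\,\mathbb E_{\mu^{\otimes d}}\|y-X\theta\|^2\le C\delta(\|y\|^2+d).$$
The second inequality holds because $\pi_\delta$ reweights the prior by a decreasing function of $\|y-X\theta\|^2$. An inverse polynomial $\delta$ proves the first claim.

For prediction, clipping $Y$ to $[-R,R]$ changes it by at most $\mathbb E\|\theta\|^4/R^2\le Cd^2/R^2$ in mean square. The average of $S$ clipped samples, each with total variation error $\epsilon'$, estimates the clipped posterior mean with squared error at most $R^2/S+4R^2\epsilon'^2$. Since $\mathbb E\|y\|^2\le C(d+T)$, we may output zero when $\|y\|$ exceeds a large polynomial. Polynomial choices of $R$, $S$ and $1/\epsilon'$ give $\mathbb E(\hat Y-\mathbb E[Y\mid\mathcal D])^2\le\epsilon$. ∎

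### C.2 Proof of Theorem 4.2

#### Building registers

A *triple* consists of two coordinates of $\varphi$ with density $\rho_b$ and one Gaussian coordinate. Its density is proportional to $e^{-W}$.

A *register of size $K$* is a set of $K$ triples that the queries so far have confined to a known line
$$\{(\mathbf z+e_j+s_j\xi\mathbf h)_{j\le K}:\ \xi\in\mathbb R\},$$
and such that no query has involved both these coordinates and others. Its *value* $\xi$ is an affine function of $\varphi$, so it can be used in queries. Given the data, disjoint registers are independent, and $\xi$ has density proportional to $e^{-U}$ with $U$ as in (2).

A register is *balanced* if
$$\max_j\|e_j\|\le\eta_1,\qquad|p_++p_-|\le1/K,\qquad|\Delta|\le1.$$

**Lemma C.1.** There is a constant $K_0$ such that, for every $K=2^LK_0$ and every $N$, an efficient procedure produces $N$ disjoint balanced registers of size $K$. It uses $\operatorname{poly}(N,K,n)$ coordinates and fails with probability at most $(L+1)e^{-n}$.

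*Proof.* Choose $\delta\in(0,1)$ with $9\kappa\delta^2\le1$, and write $w_k=\delta/\sqrt k$. Choose $K_0\ge K_1$ so large that, for $k\ge K_0$,
$$\frac1k\le\frac{w_k}{10},\qquad4w_k\le\frac r2,\qquad6\|\mathbf h\|\sum_{\ell\ge0}w_{2^\ell K_0}\le\frac{\eta_1}2.\tag{4}$$

*Initial registers.* On a block of $K_0$ triples, query a basis of the orthogonal complement of $(\mathbf h,\dots,\mathbf h)$. This reveals the component $e$ of $\varphi-(\mathbf z,\dots,\mathbf z)$ in that complement. At $e=0$ the potential is $K_0G$, for which $p_++p_-=0$ and $\Delta=0$. By continuity, there is $\eta_0\le\eta_1/2$ such that $\|e\|\le\eta_0$ implies balance.

Keep the block if $\|e\|\le\eta_0/2$, and discard it if $\|e\|>\eta_0$. Either decision is allowed in between, so finite precision suffices. Each block is kept independently with probability at least a positive constant.

*Pairing.* Suppose we have balanced registers of size $k$. For each, compute $p_+$ to accuracy $1/(4k)$ and $\Delta$ to accuracy $1/8$. By strong convexity, a grid search with inverse polynomial accuracy in $V$ does this. Sort the results into cells of side lengths $1/(2k)$ and $1/4$, and pair registers within cells. Only $O(k)$ registers remain unpaired.

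Marking the second register of a pair by a tilde, we have $|p_+-\tilde p_+|\le1/k$. Consequently,
$$|p_\pm+\tilde p_\mp|\le2/k,\qquad|\Delta-\tilde\Delta|\le1/2.\tag{5}$$

*Merging.* Write $w=w_k$, and query $u=\xi+\tilde\xi$. Keep the pair if $|u|\le w$, and discard it if $|u|>2w$. By (4) and (5), it is kept whenever $|\xi-p_+|\le w/4$ and $|\tilde\xi-\tilde p_-|\le w/4$. By (3), this has probability at least a constant $q_0>0$ that does not depend on $k$.

A kept pair is a register of size $2k$ with value $\xi$ and potential $U(t)+\tilde U(u-t)$. The offsets of the second half move by at most $2w\|\mathbf h\|$. We check below that all offsets stay within $\eta_1$, so Lemma A.2 applies to both summands and to their sum.

The wells of $t\mapsto\tilde U(u-t)$ are $u-\tilde p_\mp$, which lie within $3w$ of $p_\pm$. By convexity, the wells of the sum also lie within $3w$ of $p_\pm$. Evaluating the sum at $p_\pm$ shows that its minimum on $I_\pm$ exceeds $U(p_\pm)+\tilde U(\tilde p_\mp)$ by an amount between $0$ and
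$$\tfrac12\kappa k(3w)^2\le\tfrac12 .$$
The new difference of depths therefore has absolute value at most $|\Delta-\tilde\Delta|+1/2\le1$.

Finally, shift the parameter by a rational number within $1/(4k)$ of the midpoint of the new wells. The shift is at most $4w$, and afterwards $|p_++p_-|\le1/(2k)$.

In this level each offset has moved by at most $6w\|\mathbf h\|$. By (4), it stays below $\eta_0+\eta_1/2\le\eta_1$ at every step of every level. The merged register is thus balanced.

*Counting.* A level with $N'\ge C(K+n)$ registers has at least $N'/4$ pairs. By the Chernoff bound, at least $q_0N'/8$ pairs survive, except with probability $e^{-n}$. It suffices to start with $C(N+K+n)(8/q_0)^L$ blocks. This is polynomial because $L\le\log_2K$. ∎

#### Reading a register from the parameter

The *bit* of a register is $\beta=\mathbf 1\{\xi>0\}$. For a balanced register, (3) shows that each value of $\beta$ has probability at least $c$.

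Its *test vector* $v\in\mathbb R^d$ has entries $s_j/\sqrt{2K}$ and $-s_j/\sqrt{2K}$ on the first two coordinates of triple $j$, and vanishes elsewhere. It is a unit vector.

**Lemma C.2.** For a balanced register of size $K\ge K_1$, there are numbers $\Lambda_0,\Lambda_1$ determined by the data with $\Lambda_1,-\Lambda_0\in[c\sqrt K,C\sqrt K]$ and
$$\mathbb E\big[(\langle v,\theta\rangle-\Lambda_\beta)^4\mid\text{data},\beta\big]\le C.$$

*Proof.* Choose $R$ with $\mu([-R,R])\ge1/2$. Bounding the normalizing constant of $\mu_x$ from below gives
$$\mu_x(|\theta-x|>t)\le2e^{-b(t^2-(|x|+R)^2)/2}.$$
Hence $\mu_x$ has fourth moment at most $C(1+x^4)$. By (1), $0<\psi'(x)\le C(1+x^2)$. Positivity holds because $\mu$ is not a point mass.

Given $\varphi$, the variable $\langle v,\theta\rangle$ is a sum of independent terms. Its centered fourth moment is at most $C(1+\xi^4)$, and its mean is $\Lambda(\xi)$, where
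$$\Lambda(t)=\frac1{\sqrt{2K}}\sum_{j=1}^Ks_j\big[\psi(z+e_{j1}+s_jt)-\psi(z+e_{j2}-s_jt)\big].$$
Put $\Lambda_1=\Lambda(p_+)$ and $\Lambda_0=\Lambda(p_-)$. Since $p_+\ge t_*/2$ and $\eta_1<t_*/4$, each term of the sum at $p_+$ lies between $\psi(z+t_*/4)-\psi(z-t_*/4)>0$ and $C$. The same holds at $p_-$ with the sign reversed. Also,
$$|\Lambda(\xi)-\Lambda_\beta|\le C\sqrt K(1+\xi^2)\,|\xi-p_{\operatorname{sgn}\xi}|.$$
Integrating against (3) completes the proof. ∎

#### Computing on hidden bits

An *integer query* to bits $\beta_1,\beta_2,\dots$ returns $\sum_jq_j\beta_j$ for chosen integers $q_j$. Its *weight* is $\sum_j|q_j|$.

**Lemma C.3.** Let $F$ be a Boolean circuit of size $S=\operatorname{poly}(n)$, counting inputs and outputs. There is an efficient protocol that makes polynomially many integer queries of polynomial weight to $M=\operatorname{poly}(n)$ bits, with the following properties. Let $\omega$ be the initial segment of the bits that serves as the input of $F$.

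1. For every value of the bits, the protocol either aborts or outputs $F(\omega)$.
2. If the bits are independent and fair, it aborts with probability at most $e^{-n}$. In that case there is also an efficient randomized algorithm $\mathrm{Sim}$ such that $(\omega,\text{answers})$ is within total variation distance $1/n$ of $(\omega,\mathrm{Sim}(F(\omega)))$.

*Proof.* *Multiplication triples.* Take $32(S+n)$ groups of four new bits, and query the sum of each. Keep the groups with sum one, and abort if there are fewer than $S$. For fair bits, the Chernoff bound gives the stated abort probability.

In a kept group $(\beta_1,\beta_2,\beta_3,\beta_4)$, put $A=\beta_1\oplus\beta_2$ and $B=\beta_1\oplus\beta_3$. Then $AB=\beta_1$. For fair bits, $(A,B)$ is uniform given the answers, independently across groups. Let $M_0$ be the number of bits used so far, including $\omega$.

*Opening a parity.* To learn the parity of a set $J$ of these bits, query
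$$\sum_{j\in J}\beta_j+2R,$$
where $R$ is the integer whose binary digits are $h$ new bits. The answer always has the required parity. If $R$ is uniform then, conditionally on all other bits, the answer is within total variation distance $M_02^{-h}$ of that parity plus $2R$. We open at most $3S$ parities. Taking $2^h\in[3SM_0n,6SM_0n]$ makes the total error at most $1/n$.

*Evaluating the circuit.* We may assume that $F$ uses XOR and AND gates and constants. Represent each wire as a public affine function over $\mathbb F_2$ of the $M_0$ bits. Inputs and XOR gates need no queries.

For an AND gate with input wires $U_1,U_2$, take an unused kept group and open $A'=U_1\oplus A$ and $B'=U_2\oplus B$. Then
$$U_1U_2=A'B'\oplus A'B\oplus B'A\oplus AB$$
is again a public affine function of the bits. At the end, open the output wires. This proves part 1.

For fair bits, each pair $(A',B')$ is uniform and independent of $\omega$, the group sums and all earlier pairs. So $\mathrm{Sim}$ draws the group sums from their binomial law, draws the pairs uniformly, appends $F(\omega)$, and adds an independent copy of $2R$ to each opened parity. ∎

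#### The design

For $\tau\in\{0,1\}^{3n}$, let $F_\tau$ be the circuit
$$F_\tau(\sigma^*,k_1,\dots,k_n)=\big(\Gamma(k_i)\oplus\sigma_i^*\tau\big)_{i\le n},\qquad \sigma^*,k_i\in\{0,1\}^n.$$
Call $\tau$ *binding* if it is not of the form $\Gamma(k)\oplus\Gamma(k')$. A uniform $\tau$ is binding with probability at least $1-2^{-n}$, and then the output determines $\sigma^*$.

Let $M$, $Q_0$ and $H\ge2$ bound the number of bits, the number of queries and their weight in Lemma C.3, uniformly in $\tau$. Put $N=CnM$ and $Q=N+Q_0$. Let $K$ be the least number of the form $2^LK_0$ with $\sqrt K\ge n^3QH$. All these quantities are polynomial in $n$. Through Lemma B.1, the design runs three stages.

*Stage 1.* Build $N$ balanced registers of size $K$, and call the data so far $\mathcal D_0$. For register $j$, choose a rational $p_j$ within $1/K$ of its positive well, and put $\zeta_j=(1+\xi_j/p_j)/2$. From now on, implement an integer query by querying
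$$\sum_jq_j\zeta_j+\varphi_{\rm new}/n\tag{6}$$
and rounding the answer to the nearest integer. Here $\varphi_{\rm new}$ is an unused Gaussian coordinate.

*Stage 2.* Compute $\pi_j=\mathbb P(\beta_j=1\mid\mathcal D_0)\in[c,1-c]$ to accuracy $1/(nM)$ by integrating over $I_\pm$. Pair registers whose probabilities differ by $O(1/(nM))$, which leaves $O(nM)$ unpaired. Query the sum of the bits in each pair, and keep the first bit if the sum is one.

A pair has sum one with probability at least $c$, so $M$ bits are obtained except with exponentially small probability. Given the exact sums, the kept bits are independent, and each equals one with probability
$$\frac{\pi_j(1-\pi_{j'})}{\pi_j(1-\pi_{j'})+\pi_{j'}(1-\pi_j)}=\frac12+O\Big(\frac1{nM}\Big).$$
The first $M$ of them are therefore within total variation distance $O(1/n)$ of fair bits.

*Stage 3.* Draw $\tau$ uniformly, and run Lemma C.3 for $F_\tau$ on these bits. Announce as $v_i$ the test vector of the register holding $\sigma_i^*$. If any stage fails or aborts, announce $v_i=0$ for all $i$.

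#### Proof of parts 1 and 2

Condition on a successful Stage 1. Let $\mathcal G$ be the event that $|\zeta_j-\beta_j|\le n/\sqrt K$ for all $j$ and that every $\varphi_{\rm new}$ has absolute value at most $n/8$. By (3), $\mathcal G$ fails with probability at most $e^{-cn}$. On $\mathcal G$, every answer (6) is within $1/4$ of the intended integer, so all integer queries are answered correctly. In particular, the design completes with probability $1-o(1)$.

Let $\hat\sigma(\mathcal D)$ decode the output of $F_\tau$ by exhaustive search. If $\mathcal G$ holds, $\tau$ is binding and the design completes, then $\hat\sigma=\sigma^*$.

For register $j$, let $R_j$ be the residual $\langle v,\theta\rangle-\Lambda_\beta$ of Lemma C.2. For any constant $c'>0$, Markov's inequality gives
$$\mathbb P\big(\max_j|R_j|>c'\sqrt K\big)=O(N/K^2)=o(1).$$
Thus, with probability $1-o(1)$, we have $\sigma=\sigma^*$ and $|Y_i|\ge c\sqrt K\ge n$ for every $i$. This proves part 2.

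For part 1, predict $Y_i$ by the number $\Lambda_{\hat\sigma_i}$ of its register, or by zero after an abort. Let $J$ be the register that holds $\sigma_i^*$ when all integer queries are answered exactly, with $J=1$ if there is none. It is a function of $\mathcal D_0$ and $(\beta_j)_j$. Independence of the registers and Lemma C.2 give $\mathbb ER_J^2\le C$.

If $\mathcal G$ holds and $\tau$ is binding, the prediction error is $|R_J|$ or zero. Otherwise it is at most $\max_j|R_j|+C\sqrt K$. This bound has a polynomial fourth moment and the event has exponentially small probability, so it contributes $o(1)$ by Cauchy–Schwarz. The posterior mean does at least as well as this predictor, which proves part 1.

#### Proof of part 3

By the preceding argument, we may replace $\sigma$ by $\sigma^*$.

Define an *ideal experiment* by replacing $\zeta_j$ with $\beta_j$ in every answer (6). Responses are computed from the answers as before. To compare the experiments, fix $\theta$ and all coordinates of $\varphi$ other than the $\varphi_{\rm new}$, with $|\zeta_j-\beta_j|\le n/\sqrt K$ for all $j$. Given the same history, the next answers are Gaussian with variance $1/(bn^2)$, and their means differ by at most $Hn/\sqrt K$. Summing over queries, the total variation distance is at most
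$$\sqrt b\,QHn^2/\sqrt K=O(1/n).$$

At an exponentially small further cost, let the ideal experiment use the exact integers instead of the rounded answers to choose its queries. Condition on its first two stages, including those integers, and assume that they succeed with no $|\varphi_{\rm new}|$ above $n/8$. At cost $O(1/n)$, replace the $M$ kept bits by fair bits and the integer answers of Stage 3 by $\mathrm{Sim}(F_\tau(\sigma^*,k))$.

The remaining data are now generated from $\tau$ and $F_\tau(\sigma^*,k)$ alone: run $\mathrm{Sim}$, add the Gaussian terms, and solve the triangular system of Lemma B.1. A polynomial-size circuit can do this with polynomially many digits of the first two stages built in. Each new response has conditional density at most $\operatorname{poly}(n)$. Computing it to $n$ extra digits therefore gives its rounded value correctly, except with exponentially small probability.

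Finally, replace $\Gamma(k_1),\dots,\Gamma(k_n)$ by uniform strings, one at a time. For any efficient distinguisher this changes the acceptance probability by $n^{-\omega(1)}$. The bound is uniform over the conditioning, because $\Gamma$ is secure against all circuits of a given polynomial size.

After this replacement, $\sigma^*$ is uniform and independent of the data. The same replacements apply with $\sigma'$ in place of $\sigma^*$ and lead to the same distribution. This proves part 3. ∎

### C.3 Proof of Corollary 4.3

By part 3 of Theorem 4.2, an efficient learner guesses $\sigma_1$ with probability at most $1/2+o(1)$. By part 2, $|Y_1|\ge n$ with probability $1-o(1)$. A wrong sign then costs at least $n^2$ in squared error and $2n$ in regret. This gives both lower bounds.

By part 2, the posterior law of $\sigma$ puts expected mass $1-o(1)$ on $\hat\sigma(\mathcal D)$. By parts 2 and 3, an efficient sampler produces this pattern with probability at most $2^{-n}+o(1)$. This proves the sampling claim.

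Exact Thompson sampling acts on the sign of an independent posterior copy $Y_1'$. Its Bayes regret is at most
$$2\,\mathbb E\big[|Y_1-Y_1'|\,\mathbf 1\{Y_1Y_1'\le0\}\big]\le2\sqrt{2C\,\mathbb P(Y_1Y_1'\le0)}=o(1),$$
by parts 1 and 2. ∎

### C.4 Proof of Theorem 4.5

We use a posterior sample to find an approximate collision of $A$, as in the hash functions of Bogdanov et al. (2025). Let $K$ be a large constant, chosen below. The constants $C,C_1$ do not depend on $K$ or $\alpha$, and we set $\operatorname{sgn}0=1$.

*First batch.* Apply the initial step of Lemma C.1 to blocks of $K$ triples. Choose the tolerance so small that each kept register is balanced and satisfies
$$|p_\pm\mp t_*|\le1/K,\qquad\mathbb P(\xi>0\mid\text{data})\in[0.4,0.6].$$
This is possible by continuity and the symmetry of $G$. A block is kept with constant probability, so $O(N)$ blocks give $N$ registers with probability $1-o(1)$. Condition on such a first batch.

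Let $v_i$ be the test vectors, and put $\chi_i=\operatorname{sgn}\langle v_i,\theta\rangle$. Lemma C.2 gives $\mathbb P(\chi_i\ne\operatorname{sgn}\xi_i)\le C/K^2$. For large $K$, the $\chi_i$ are therefore independent with $\mathbb P(\chi_i=1)\in[1/3,2/3]$. With (3), we also get $\mathbb E(\xi_i-t_*\chi_i)^2\le C/K$.

*Second batch.* Draw $A$ as in Assumption 4.4. Using new Gaussian coordinates, query
$$O=A\xi+\sqrt{N/K}\,g',\qquad g'\sim\mathcal N(0,I_m).$$
Rounding the coefficients to $N$ binary digits affects none of the estimates below. Since $A$ is independent of $(\xi,\chi)$, we have $\mathbb E\|O-t_*A\chi\|^2\le C_1mN/K$. Hence the set
$$\mathcal S=\{\chi'\in\{\pm1\}^N:\|O-t_*A\chi'\|^2\le100C_1mN/K\}$$
contains $\chi$ with probability at least $0.99$, and its expected posterior mass is at least $0.99$.

*No estimate is close to the truth.* Data processing and the capacity bound for a Gaussian channel give
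$$I(\chi;O\mid A)\le I(\xi;O\mid A)\le\tfrac m2\log(CK).$$
By Hoeffding's inequality, a fixed string is within Hamming distance $N/10$ of $\chi$ with probability at most $e^{-N/10}$. By Fano's inequality, any estimate $\hat\chi$ computed from the data is that close with probability at most
$$\frac{I(\chi;O\mid A)+\log2}{N/10}\le5\alpha\log(CK)+o(1).$$
Take $K=\lceil1000C_1/(t_*\alpha)^2\rceil$. Choose $\alpha$ in Assumption 4.4 so small that $K$ is large enough for the preceding steps and $5\alpha\log(CK)\le0.1$.

*The collision.* Suppose that an efficient sampler has expected total variation error at most $1/2$ for infinitely many $N$. For these $N$, its output $\hat\chi$ lies in $\mathcal S$ with probability at least $0.49-o(1)$. With probability at least $1/3$, both $\chi$ and $\hat\chi$ then lie in $\mathcal S$ and differ in more than $N/10$ positions. On this event, $x=(\chi-\hat\chi)/2\in\{-1,0,1\}^N$ is nonzero and
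$$\|Ax\|^2\le\frac{100C_1mN}{Kt_*^2}\le\frac{1000C_1}{Kt_*^2}\,m\|x\|^2\le\alpha^2m\|x\|^2 .$$

The first batch, $\xi$, $\chi$ and $g'$ are independent of $A$, and the entries of $\xi$ and $g'$ are at most $N$ in absolute value with probability $1-o(1)$. By averaging, we can fix all of them, to polynomial precision, while keeping success probability at least $1/4$. This gives a polynomial-size circuit that contradicts Assumption 4.4. ∎
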